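# Necessary and sufficient conditions for convergence in probability of weighted sums of pairwise independent random variables with heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when weighted sums of pairwise independent random variables with heavy tails converge in probability. Under Lévy's condition, which covers tails of order $x^{-r}\ell(x)$ with $0<r<2$ and $\ell$ slowly varying, we bound the deviation probability of a suitably centered weighted sum from above and below, for arbitrary weights. Among non-degenerate laws, Lévy's condition characterizes those for which the weak law depends only on the common law and the weights. For an arbitrary common law and $b_n$ regularly varying with index $1/p$, $0<p<2$, we prove that the weak law for the partial sums alone forces $nP(|X|>b_n)\to0$. This answers a question of Thành, and the implication fails for $p=2$. We also give an application to weighted estimators in nonparametric regression.

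*Keywords:* Pairwise independence; heavy tails; laws of large numbers; weighted sums; nonparametric regression.

## 1. Introduction

Let $\{X_n;n\ge1\}$ be pairwise independent copies of a random variable $X$, and let $\{a_{ni};1\le i\le n,n\ge1\}$ be real numbers. The error of a linear estimator typically has the form
$$S_n=\sum_{i=1}^na_{ni}X_i .$$
Xuan, Quyen, An and Dung [15, Theorem 4.1] proved that $S_n/n^{1/p}\to0$ in probability when $1<r<2$, $0<p\le r$, $EX=0$ and
$$P(|X|>x)\asymp x^{-r}\ell(x),\qquad \ell(n^{1/p})=o(n^{r/p-1}),\qquad \sum_{i=1}^na_{ni}^2=O(n),$$
where $\ell$ is slowly varying.

Our purpose is to replace these sufficient conditions by exact ones. For the same centered laws, and for all weights and all $t>0$, we show that $P(|S_n|>t)$ lies between two constant multiples of
$$\min\Big\{1,\sum_{i=1}^nP(|a_{ni}X|>t)\Big\}.$$
We then identify all non-degenerate laws for which the corresponding criterion for the weak law is valid. Finally, for weights and norming constants subject to growth and non-degeneracy conditions, we obtain a criterion that needs no assumption on the law of $X$.

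## 2. Brief review

Let $b_n=n^{1/p}L(n)$ with $L$ slowly varying. For independent, identically distributed variables and $0<p\le1$, Gut [5] proved that the weak law with norming $b_n$ is equivalent to $nP(|X|>b_n)\to0$. For $1\le p<2$, Kruglov [8] showed that it is also equivalent to the weak law for the maximal partial sums.

Developing a method of Rio [10], Thành [13] proved that for pairwise independent, identically distributed variables and $1\le p<2$, the *maximal* weak law is equivalent to $nP(|X|>b_n)\to0$. He asked, in Section 3 of that paper, whether Kruglov's equivalence also holds in this setting. The difficulty is the converse direction. Lévy's inequality is not available, and Janson [7] showed that pairwise independent summands can cancel almost completely. The converse in the Baum–Katz theorem of Thành [12] also assumes a bound on the maximal sums. For recent sufficient conditions, see Wu and Volodin [14].

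The closest predecessor of our two-sided bound is due to Heyde [6]. He treated unweighted sums of independent, identically distributed variables outside the domain of partial attraction of the normal law, and showed that their large deviation probabilities have the order $nP(|X|>x_n)$.

Our application concerns the model and estimator
$$Y_{ni}=f(x_{ni})+\varepsilon_{ni},\qquad \hat f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni},\tag{2.1}$$
with fixed design points in a compact set $\mathbf A\subset\mathbb R^d$ and deterministic weights. Georgiev [4] studied independent errors, and [15] gives a sufficient condition for consistency with pairwise independent, heavy-tailed errors.

We are not aware of an earlier answer to Thành's question, or of a version of Heyde's lower bound under pairwise independence. The lower bounds and converse statements are the main contribution of this paper. The upper bounds use established ideas.

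## 3. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line, and $I(A)$ is the indicator of $A$. We write $u\asymp v$ when $u/v$ is eventually bounded away from $0$ and $\infty$. A *sign* takes the values $\pm1$ with probability $1/2$ each. Put
$$G(x)=P(|X|>x),\qquad N_n(t)=\sum_{i=1}^nP(|a_{ni}X_i|>t),\qquad D(Z,t)=\inf_{z\in\mathbb R}P(|Z-z|>t),$$
$$M_n(t)=\max_{k\le n}\Big|\sum_{i=1}^k\big[a_{ni}X_i-E\big(a_{ni}X_iI(|a_{ni}X_i|\le t)\big)\big]\Big| .$$
We say that *the weak law holds* if $S_n-c_n\xrightarrow{p}0$ for some constants $c_n$. In that case $D(S_n,\epsilon)\to0$ for every $\epsilon>0$.

**Definition 3.1.** $X$ satisfies *Lévy's condition* with constant $K\ge2$ if
$$U(x):=E\min\{X^2,x^2\}\le Kx^2G(x)\quad\text{for all }x>0.\tag{H}$$

By a classical theorem of Lévy, a non-degenerate law satisfies (H) for some $K$ exactly when it lies outside the domain of partial attraction of the normal law. We do not use this theorem.

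**Definition 3.2.** The weights are *non-degenerate* if there is $\theta\in(0,1]$ such that, for all large $n$, at least $\theta n$ indices $i$ satisfy $|a_{ni}|\ge\theta$.

**Lemma 3.3.** (a) If (H) holds and $q=2-2/K$, then $G(sx)\le Ks^{-q}G(x)$ for all $x>0$ and $0<s\le1$.

(b) If $G(x)\asymp x^{-r}\ell(x)$ with $0<r<2$ and $\ell$ slowly varying, then (H) holds for some $K$. If also $r>1$ and $EX=0$, there is $K'$ such that $|E(XI(|X|\le x))|\le K'xG(x)$ for all $x>0$.

*Proof.* (a) Since $U(x)=\int_0^x2yG(y)\,dy$, condition (H) gives $xU'(x)\ge(2/K)U(x)$ almost everywhere. Thus $x^{-2/K}U(x)$ is nondecreasing, and
$$G(sx)\le (sx)^{-2}U(sx)\le s^{-q}x^{-2}U(x)\le Ks^{-q}G(x).$$

(b) Karamata's theorem [2, Section 1.5] gives $U(x)\le Cx^2G(x)$ for $x\ge x_0$. When $r>1$, it also gives $E(|X|I(|X|>x))\le CxG(x)$ for $x\ge x_0$. For $x\le x_0$, use $U(x)\le x^2$, $|E(XI(|X|\le x))|\le x$ and $G(x)\ge G(x_0)>0$. ∎

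The next proof combines Etemadi's use of monotonicity [3] with a decomposition by size, in the spirit of Rio [10]. It uses the Rademacher–Menshov inequality [11, Section 2.3]: for orthogonal $\xi_1,\dots,\xi_m$,
$$E\max_{k\le m}\Big|\sum_{i\le k}\xi_i\Big|^2\le(\log_24m)^2\sum_{i\le m}E\xi_i^2 .$$

**Lemma 3.4.** Let $0<q<2$, let $Z_1,\dots,Z_n$ be pairwise independent, and put $\Phi=\sum_iE\min\{1,|Z_i|^q\}$. For every $\epsilon>0$,
$$P\Big(\max_{k\le n}\Big|\sum_{i\le k}\big[Z_i-E(Z_iI(|Z_i|\le1))\big]\Big|>\epsilon\Big)\le C_q(1+\epsilon^{-2})\Phi .$$

*Proof.* First let $V_i\in[0,1]$ be pairwise independent, with $\mu=\sum_iEV_i$. Group the indices according to the integer part of $\sum_{l<i}EV_l$. This gives at most $\mu+1$ intervals $B$, each with $\mu_B:=\sum_{i\in B}EV_i\le2$.

Inside $B$, every centered partial sum has modulus at most $\max\{\sum_{i\in B}V_i,\mu_B\}$. The second moment of this quantity is at most $\mu_B+2\mu_B^2\le5\mu_B$. Applying the Rademacher–Menshov inequality to the centered sums over whole intervals, we get
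$$\Big\|\max_k\Big|\sum_{i\le k}(V_i-EV_i)\Big|\Big\|_2\le\sqrt\mu\,\big(\log_2(4\mu+4)+\sqrt5\big).\tag{3.1}$$

We may assume $\Phi\le1$. Write
$$Z_iI(|Z_i|\le1)=\sum_{j\ge0}2^{-j}(V_{ij}^+-V_{ij}^-),\qquad V_{ij}^\pm=2^j|Z_i|I(2^{-j-1}<\pm Z_i\le2^{-j}).$$
We have $\sum_iEV_{ij}^\pm\le2^{(j+1)q}\Phi$. By (3.1) and Minkowski's inequality, the maximal centered partial sum of the $Z_iI(|Z_i|\le1)$ has $L^2$ norm at most
$$C\sqrt\Phi\sum_{j\ge0}(j+1)2^{-j(1-q/2)}=C_q\sqrt\Phi .$$
Chebyshev's inequality and $P(\max_i|Z_i|>1)\le\Phi$ finish the proof. ∎

All our lower bounds come from the following lemma. It does not require a large summand to be independent of the sum of the others.

**Lemma 3.5.** For $0<q<2$ and $A\ge1$ there is $\delta_0=\delta_0(q,A)\in(0,1/4]$ with the following property. Let $Z_1,\dots,Z_n$ be pairwise independent and put $N(s)=\sum_iP(|Z_i|>s)$. If $0\le\delta\le\delta_0$ and
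$$N(1)\ge\delta,\qquad N(s)\le A\delta s^{-q}\quad(0<s\le1),$$
then $D(\sum_iZ_i,1/4)\ge\delta/2$.

*Proof.* Choose $\eta\in(0,1]$ with $32A\eta^{2-q}/(2-q)\le1/4$, and set $\delta_0=\eta^q/(4A)$. Then $N(\eta)\le1/4$. Put $S=\sum_iZ_i$, $T=\sum_iZ_iI(|Z_i|\le\eta)$ and $\mu=ET$. By pairwise independence,
$$P(|T-\mu|>1/4)\le16\int_0^\eta2sN(s)\,ds\le\delta/4.\tag{3.2}$$

Let $E_0$ be the event that no $|Z_i|$ exceeds $\eta$. Let $E_1$ be the event that exactly one $|Z_i|$ exceeds $\eta$ and that this one exceeds $1$. Then $P(E_0)\ge3/4$ and, again by pairwise independence,
$$P(E_1)\ge\sum_iP(|Z_i|>1)\Big(1-\sum_{j\ne i}P(|Z_j|>\eta)\Big)\ge\frac{3\delta}4 .$$
On $E_0$ we have $S=T$, and on $E_1$ we have $|S-T|>1$. By (3.2), each of the events
$$\{|S-\mu|\le1/4\},\qquad\{|S-\mu|>3/4\}$$
has probability at least $\delta/2$. The first implies $|S-z|>1/4$ if $|z-\mu|>1/2$. The second implies it if $|z-\mu|\le1/2$. ∎

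**Lemma 3.6.** Let $0<q<2$, $\kappa,B\ge1$ and $0<\theta\le1$. There is $\delta_1>0$, depending only on these numbers, with the following property. Let $X_1,\dots,X_n$ be pairwise independent copies of $X$. Suppose that $\sum_i|a_{ni}|^q\le\kappa n$ and that $|a_{ni}|\ge\theta$ for at least $\theta n$ indices. If $x>0$ satisfies $nG(x)\le\delta_1$ and
$$y^qG(y)\le Bx^qG(x)\quad(0<y\le x),\tag{3.3}$$
then $D(S_n,\theta x/4)\ge\theta nG(x)/2$.

*Proof.* Take $Z_i=a_{ni}X_i/(\theta x)$ and $\delta=\theta nG(x)$. Then $N(1)\ge\delta$. By (3.3) and the monotonicity of $G$, for $0<s\le1$,
$$N(s)\le G(x)\sum_i\Big(1+\frac{B|a_{ni}|^q}{(s\theta)^q}\Big)\le A\delta s^{-q},\qquad A=\frac{1+B\kappa\theta^{-q}}{\theta}.$$
Apply Lemma 3.5 with $\delta_1=\delta_0(q,A)$. ∎

Points satisfying (3.3) are a one-sided form of Pólya peaks [2, Chapter 2].

The last lemma produces our counterexamples. Its first step uses the standard device of matching two moments of an exchangeable sum.

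**Lemma 3.7.** Let $0<\gamma\le1/8$ and $z\in\mathbb R$. Let $y_1,\dots,y_n\ge0$ satisfy $\sigma^2:=\sum_iy_i^2>0$ and $\max_iy_i\le\gamma^3\sigma$. There are pairwise independent signs $R_i$, whose joint law is a Borel function of $(y,z)$, such that
$$P\Big(\Big|\sum_iR_iy_i-z\Big|>\sqrt\gamma\,\sigma\Big)\le80\Big(\gamma+\frac{z^2}{\sigma^2}\Big).$$

*Proof. Step 1.* For $m\ge1$ and $s\in\mathbb R$, we construct pairwise independent signs with
$$P(|R_1+\dots+R_m-s|>2)\le20(1+s^2)/m.\tag{3.4}$$
By symmetry assume $s\ge0$. Let $u$ be the integer in $(s,s+2]$ with the parity of $m$. Since $4u^2\le20(1+s^2)$, independent signs suffice if $m<4u^2$.

Otherwise, let $v$ be the largest integer not exceeding $m/u$ with the parity of $m$. Then $v\ge m/(2u)$. Let $T_0$ have mean zero and values in $\{u,-v\}$, so that $ET_0^2=uv\le m$. Put
$$w=\frac{m-uv}{m^2-uv}\le\frac1m .$$
Let $T$ have the law of $T_0$ with probability $1-w$, and let it equal each of $\pm m$ with probability $w/2$. Then $ET=0$ and $ET^2=m$.

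Given $T$, choose $(R_i)$ uniformly among the vectors in $\{-1,1\}^m$ with sum $T$. Exchangeability gives $ER_i=0$ and $ER_iR_j=0$ for $i\ne j$, so the $R_i$ are pairwise independent signs. Finally, $P(T\ne u)\le u/v+w\le4u^2/m$, which proves (3.4).

*Step 2.* By scaling assume $\sigma=1$. Put $h_j=\gamma^3(1-\gamma)^j$, so that $\sum_{j\ge1}h_j\le\gamma^2$. For $j\ge1$ let
$$B_j=\{i:h_j<y_i\le h_{j-1}\},\qquad m_j=|B_j|,$$
and let $J=\{j:m_jh_j\ge1\}$. Set $y_i'=h_j$ if $i\in B_j$ with $j\in J$, and $y_i'=0$ otherwise. Then
$$\sum_i(y_i-y_i')^2\le\gamma^2+(1-\gamma)^{-2}\sum_{j\notin J}m_jh_j^2\le3\gamma^2 .$$
In particular $\rho:=(\sum_iy_i'^2)^{1/2}\ge1/2$.

On each $B_j$ with $j\in J$, independently, use (3.4) with $s_j=zm_jh_j/\rho^2$. Give the remaining indices independent signs. Since $\sum_{j\in J}h_js_j=z$, we have $|\sum_iR_iy_i'-z|\le2\gamma^2\le\sqrt\gamma/2$ outside an event of probability at most
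$$20\sum_{j\in J}\Big(\frac1{m_j}+\frac{z^2m_jh_j^2}{\rho^4}\Big)\le20\gamma^2+80z^2 .$$
Chebyshev's inequality gives $P(|\sum_iR_i(y_i-y_i')|>\sqrt\gamma/2)\le12\gamma$. Adding the two bounds proves the lemma. ∎

## 4. Results

The first theorem gives the exact order of the deviation probability. It puts no condition on the weights and does not require identical distributions.

**Theorem 4.1.** Let $X_1,\dots,X_n$ be pairwise independent, each satisfying (H) with the same constant $K$. There are $c_K,C_K>0$, depending only on $K$, such that for all real weights and all $t>0$,
$$c_K\min\{1,N_n(t)\}\le D(S_n,t)\le P(M_n(t)>t)\le C_K\min\{1,N_n(t)\}.$$

*Proof.* With $q=2-2/K$, Lemma 3.3(a) gives
$$N_n(st)\le Ks^{-q}N_n(t)\qquad(0<s\le1,\ t>0).\tag{4.1}$$
Put $q'=(q+2)/2$. Then
$$\sum_iE\min\{1,|a_{ni}X_i/t|^{q'}\}=\int_0^1q's^{q'-1}N_n(st)\,ds\le C_KN_n(t).$$
Lemma 3.4 therefore yields
$$P(M_n(t)>\epsilon t)\le C_K(1+\epsilon^{-2})N_n(t).\tag{4.2}$$
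This proves the last inequality. The middle one follows from the definitions.

For the first, let $\delta_0=\delta_0(q,K)$. Let $u$ be the smallest of $4t,8t,16t,\dots$ with $N_n(u)\le\delta_0$. By (4.1), Lemma 3.5 applies to $Z_i=a_{ni}X_i/u$ with $\delta=N_n(u)$. Hence
$$D(S_n,t)\ge D(S_n,u/4)\ge N_n(u)/2 .$$
If $u=4t$, then (4.1) gives $N_n(u)\ge N_n(t)/(16K)$. Otherwise it gives $N_n(u)\ge N_n(u/2)/(4K)>\delta_0/(4K)$. ∎

From now on, the $X_i$ are pairwise independent copies of $X$.

**Corollary 4.2.** Let $EX=0$ and $G(x)\asymp x^{-r}\ell(x)$, with $1<r<2$ and $\ell$ slowly varying. There are $c,C>0$, depending only on the law of $X$, such that for all weights and all $t>0$,
$$c\min\{1,N_n(t)\}\le P(|S_n|>t)\le P\Big(\max_{k\le n}\Big|\sum_{i\le k}a_{ni}X_i\Big|>t\Big)\le C\min\{1,N_n(t)\}.$$
Consequently, for any $b_n>0$,
$$S_n/b_n\xrightarrow{p}0\quad\Longleftrightarrow\quad\sum_{i=1}^nP(|a_{ni}X|>b_n)\to0 .$$

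*Proof.* The lower bound follows from Theorem 4.1 and Lemma 3.3(b). By that lemma, the centering terms in $M_n(t/2)$ have total modulus at most $K'(t/2)N_n(t/2)$.

If $K'N_n(t/2)\le1$, the maximal probability is therefore at most $P(M_n(t/2)>t/2)$, which is at most $CN_n(t)$ by (4.1) and (4.2). Otherwise $N_n(t)\ge1/(4KK')$, and the upper bound is trivial. The equivalence follows from these bounds and (4.1). ∎

If $\sum_ia_{ni}^2=O(n)$, Lemma 3.3(a) gives
$$N_n(n^{1/p})\le K\sum_i(1+a_{ni}^2)G(n^{1/p})=O\big(n^{1-r/p}\ell(n^{1/p})\big).$$
Thus Corollary 4.2 contains [15, Theorem 4.1]. The next theorem shows that (H) cannot be weakened.

**Theorem 4.3.** For non-degenerate $X$, the following are equivalent.

(a) $X$ satisfies (H) for some $K$.

(b) For every array of weights and every sequence of pairwise independent copies of $X$, the weak law implies that $N_n(\epsilon)\to0$ for all $\epsilon>0$.

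(c) For every such array and sequence, the weak law holds whenever $N_n(\epsilon)\to0$ for all $\epsilon>0$.

(d) For every array of weights, the weak law holds either for all sequences of pairwise independent copies of $X$ or for none.

*Proof.* Under (a), Theorem 4.1, (4.1) and (4.2) show that the weak law is equivalent to $N_n(1)\to0$, and also to $N_n(\epsilon)\to0$ for all $\epsilon$. This gives (b), (c) and (d).

Suppose that (a) fails. There are then $x_k\to\infty$ with $x_k^2G(x_k)/U(x_k)\to0$. Indeed, this is clear for bounded $X$, and for unbounded $X$ the ratio $U(x)/(x^2G(x))\le1/G(x)$ is bounded on bounded sets.

Put $\xi_k=XI(|X|\le x_k)$ and $s_k^2=\operatorname{Var}\xi_k$. Then $E\xi_k^2/U(x_k)\to1$. Moreover, $\liminf s_k^2/E\xi_k^2>0$. For $EX^2<\infty$ this follows from non-degeneracy. For $EX^2=\infty$ it follows from $|E\xi_k|\le h+(G(h)E\xi_k^2)^{1/2}$, which holds for every $h>0$.

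We can therefore choose $\lambda_k\to\infty$ with $\lambda_kx_k^2G(x_k)/s_k^2\to0$. Set $m_k=\lceil\lambda_kx_k^2/s_k^2\rceil$ and $d_k^2=m_ks_k^2$. Then
$$m_k\to\infty,\qquad m_kG(x_k)\to0,\qquad x_k/d_k\to0.\tag{4.3}$$
Passing to a subsequence, assume that $m_k$ is strictly increasing.

*Failure of* (c). Take independent copies of $X$. For $m_k\le n<m_{k+1}$, put $a_{ni}=I(i\le m_k)/d_k$. By (4.3), $N_n(\epsilon)\to0$ for all $\epsilon$. By (4.3) and Lindeberg's theorem, $S_n-m_kE\xi_k/d_k$ has a standard normal limit. So the weak law fails.

*Failure of* (b) *and* (d). Fix an integer $j\ge2$. Take independent copies $X_0,X_1,X_1',\dots,X_{m_k},X_{m_k}'$, and put
$$y_i=j|X_i-X_i'|/d_k,\qquad\sigma^2=\sum_iy_i^2,\qquad\gamma=j^{-4}.$$
With probability tending to one as $k\to\infty$, none of the $X_i,X_i'$ ($i\ge1$) exceeds $x_k$ in modulus. For the variables truncated at $x_k$, the sum of squared differences has mean $2d_k^2$ and variance at most $8x_k^2d_k^2$. Hence $\sigma^2\xrightarrow{p}2j^2$ and $\max_iy_i\xrightarrow{p}0$. Fix $k$ so large that
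$$F=\{j\le\sigma\le2j,\ \max_iy_i\le\gamma^3\sigma\}$$
has probability at least $1-1/j$.

Condition on $X_0$ and on the unordered pairs $\{X_i,X_i'\}$. On $F$, draw signs $R_i$ from Lemma 3.7 with $z=-X_0$. Off $F$, draw independent signs. Reorder each pair so that its larger member comes first when $R_i=1$ and second when $R_i=-1$.

Conditionally independent signs would reproduce the original joint law. Any two of the reordered variables involve at most two signs, so the reordered variables are pairwise independent copies of $X$. They satisfy
$$P\Big(\Big|X_0+\frac j{d_k}\sum_i(X_i-X_i')\Big|>\frac2j\Big)\le\frac1j+E\min\Big\{1,80\Big(j^{-4}+\frac{X^2}{j^2}\Big)\Big\},$$
and the right side tends to $0$ as $j\to\infty$.

Concatenate independent blocks of this kind for $j=2,3,\dots$. Let row $n$ of the array carry the displayed weights on the last block contained in $\{1,\dots,n\}$, and zeros elsewhere. Then $S_n\xrightarrow{p}0$.

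Every sufficiently late row contains a weight equal to $1$. Thus $N_n(\epsilon)\ge G(\epsilon)>0$ for small $\epsilon$, and (b) fails. For independent copies and the same weights, $D(S_n,\epsilon)\ge D(X,\epsilon)>0$ for small $\epsilon$. So (d) fails too. ∎

We now drop every assumption on the law of $X$ and restrict the weights and the norming instead.

**Theorem 4.4.** Let $0<p<2$. Let $b_n>0$ satisfy, for some $\Lambda\ge1$,
$$b_n^p/n\le\Lambda\,b_m^p/m\qquad(n\le m).\tag{4.4}$$
Suppose that the weights are non-degenerate and that
$$\sum_{i=1}^n|a_{ni}|^p=O(n),\qquad a_n^*:=\max_i|a_{ni}|=o(b_n).$$
For any $X$ and any sequence of pairwise independent copies of $X$, the following are equivalent.

(a) $nP(|X|>b_n)\to0$.

(b) $M_n(b_n)/b_n\xrightarrow{p}0$.

(c) $(S_n-c_n)/b_n\xrightarrow{p}0$ for some constants $c_n$.

The implications (a)⇒(b)⇒(c) hold without non-degeneracy.

*Proof.* (a)⇒(b). Put $g_k=kG(b_k)$. For $0<u\le1$, let $k=\lfloor nu^p/\Lambda\rfloor$. Then
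$$nG(ub_n)\le\Lambda u^{-p}(k+1)G(ub_n).$$
If $k\ge1$, then (4.4) gives $b_k\le ub_n$, so $(k+1)G(ub_n)\le2g_k$. Thus $(k+1)G(ub_n)$ is bounded. For each integer $k_0\ge1$, it is also at most $2\sup_{l\ge k_0}g_l+k_0G(ub_n)$.

Let $0<s\le1$. Apply these bounds with $u=s/|a_{ni}|$ to the indices with $|a_{ni}|\ge s$. Each other index contributes at most $G(b_n)$ to $N_n(sb_n)$. We obtain
$$N_n(sb_n)\le g_n+Cs^{-p}\min\Big\{1,\ \sup_{l\ge k_0}g_l+k_0G(sb_n/a_n^*)\Big\},$$
where a zero row is treated trivially. Hence $N_n(sb_n)\le Cs^{-p}$. Letting first $n\to\infty$ and then $k_0\to\infty$ shows that $N_n(sb_n)\to0$ for each $s$.

For $p<q<2$, dominated convergence now gives
$$\sum_iE\min\{1,|a_{ni}X/b_n|^q\}=\int_0^1qs^{q-1}N_n(sb_n)\,ds\to0 .$$
Lemma 3.4 yields (b). The implication (b)⇒(c) is immediate.

(c)⇒(a). Suppose that $mG(b_m)\ge\beta>0$ for all $m$ in an infinite set, to which we now restrict $m$. By (4.4), $b_m\to\infty$ and $b_m^pG(b_m)\ge\beta b_1^p/\Lambda$.

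If $y^pG(y)$ is bounded, put $x_m=b_m$. Otherwise choose $x_m\le b_m$ at which $y^pG(y)$ is at least half its supremum over $(0,b_m]$. In both cases $x_m\to\infty$, and there is $B\ge1$, independent of $m$, such that
$$y^pG(y)\le Bx_m^pG(x_m)\qquad(0<y\le b_m).\tag{4.5}$$

Take $\delta_1$ from Lemma 3.6 with $q=p$, and put
$$\delta=\min\{\delta_1,\beta\},\qquad n=n(m)=\lfloor\delta/G(x_m)\rfloor .$$
Then $n\to\infty$, and $\delta/2\le nG(x_m)\le\delta$ for large $m$. Also $n\le\beta/G(b_m)\le m$. By (4.4) and (4.5),
$$b_n^p\le\Lambda\frac nm\,b_m^p\le\frac{\Lambda n}\beta\,b_m^pG(b_m)\le\frac{\Lambda B}\beta\,x_m^p\,nG(x_m)\le\Lambda Bx_m^p .$$
With $\epsilon=\theta(\Lambda B)^{-1/p}/4$, Lemma 3.6 gives
$$D(S_n,\epsilon b_n)\ge D(S_n,\theta x_m/4)\ge\theta\delta/4$$
for all large $m$. This contradicts (c). ∎

The following corollary answers the question in [13] affirmatively.

**Corollary 4.5.** Let $0<p<2$ and $b_n=n^{1/p}L(n)>0$, with $L$ slowly varying. Put $\mu_n=E(XI(|X|\le b_n))$. For pairwise independent copies of an arbitrary $X$,
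$$\frac1{b_n}\sum_{i=1}^n(X_i-\mu_n)\xrightarrow{p}0\iff\frac1{b_n}\max_{k\le n}\Big|\sum_{i=1}^k(X_i-\mu_n)\Big|\xrightarrow{p}0\iff nP(|X|>b_n)\to0 .$$

*Proof.* For $p<p'<2$, the sequence $b_n^{p'}/n$ is regularly varying with positive index. It is therefore asymptotic to a nondecreasing sequence [2, Theorem 1.5.3], so (4.4) holds with $p'$. Apply Theorem 4.4 with $a_{ni}=1$. ∎

The same method removes the maximum from the converse part of the Baum–Katz theorem [1] for pairwise independent variables with moment order below $2$.

**Theorem 4.6.** Let $0<p\le r<q<2$. Suppose that the weights are non-degenerate and that $\sum_i|a_{ni}|^q=O(n)$. For pairwise independent copies of an arbitrary $X$, the following are equivalent.

(a) $E|X|^r<\infty$.

(b) $\sum_nn^{r/p-2}P(M_n(n^{1/p})>\epsilon n^{1/p})<\infty$ for all $\epsilon>0$.

(c) $\sum_nn^{r/p-2}D(S_n,\epsilon n^{1/p})<\infty$ for all $\epsilon>0$.

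*Proof.* We have $\min\{1,|ay|^q\}\le(1+|a|^q)\min\{1,|y|^q\}$. By Lemma 3.4, the series in (b) is therefore at most
$$C\,E\sum_nn^{r/p-1}\min\{1,|X|^qn^{-q/p}\}\le CE|X|^r .$$
Thus (a) implies (b), and (b) clearly implies (c).

Assume (c). We may suppose that $X$ is unbounded. Put $v_k=2^{kq}G(2^k)$ and
$$\mathcal K=\{k\ge0:v_k\ge v_j\text{ for all }0\le j\le k\}.$$
Each $v_j$ is at most $v_k$, where $k$ is the last element of $\mathcal K$ not exceeding $j$. Since $r<q$,
$$\sum_{j\ge0}2^{jr}G(2^j)=\sum_{j\ge0}2^{j(r-q)}v_j\le C\sum_{k\in\mathcal K}2^{kr}G(2^k).\tag{4.6}$$

For $k\in\mathcal K$, the point $x=2^k$ satisfies (3.3) with $B=4/G(1)$. Put $n_k=\min\{2^{kp},\delta_1/G(2^k)\}$, which tends to infinity. For large $k\in\mathcal K$, Lemma 3.6 gives
$$\sum_{2^{-p}n_k<n\le n_k}n^{r/p-2}D(S_n,\theta n^{1/p}/4)\ge c\,n_k^{r/p}G(2^k).\tag{4.7}$$
By (c), the left side tends to zero. If $n_k=\delta_1/G(2^k)$, the right side is at least $c\delta_1$. Hence $n_k=2^{kp}$ for all large $k\in\mathcal K$.

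For these $k$, the ranges of summation in (4.7) are disjoint. Summing (4.7) shows that (4.6) is finite, which is (a). ∎

We turn to the estimator (2.1). As in [15], we impose the following conditions at a point $x\in\mathbf A$.

(A1) $\sum_iW_{ni}(x)\to1$.

(A2) $\sum_i|W_{ni}(x)|=O(1)$.

(A3) $\sum_i|W_{ni}(x)|\,|f(x_{ni})-f(x)|\,I(\|x_{ni}-x\|>a)\to0$ for every $a>0$.

Part (a) below is the pairwise independent form of Pruitt's criterion [9]. Part (b) gives the exact order of the error probability.

**Theorem 4.7.** Let $f$ be continuous at $x$, and assume (A1)–(A3). For each $n$, let $\varepsilon_{n1},\dots,\varepsilon_{nn}$ be pairwise independent copies of a non-degenerate variable $\varepsilon$ with mean zero.

(a) $\hat f_n(x)\xrightarrow{p}f(x)$ if and only if $\max_i|W_{ni}(x)|\to0$.

(b) Suppose that $P(|\varepsilon|>y)\asymp y^{-r}\ell(y)$, with $1<r<2$ and $\ell$ slowly varying. For all $n$ and $t>0$, the probability $P(|\hat f_n(x)-E\hat f_n(x)|>t)$ lies between two positive multiples of
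$$\min\Big\{1,\sum_iP(|W_{ni}(x)\varepsilon|>t)\Big\}.$$
The constants depend only on the law of $\varepsilon$.

*Proof.* Part (b) is Corollary 4.2. For (a), conditions (A1)–(A3) give, for each $a>0$,
$$|E\hat f_n(x)-f(x)|\le C\sup_{y\in\mathbf A,\ \|y-x\|\le a}|f(y)-f(x)|+o(1).$$
So the bias tends to zero, and it remains to study $T_n=\sum_iW_{ni}(x)\varepsilon_{ni}$.

Truncating the errors at a level $h$ and centering, write $T_n=T_n'+T_n''$. By (A2),
$$E(T_n')^2\le Ch^2\max_i|W_{ni}(x)|,\qquad E|T_n''|\le CE\big(|\varepsilon|I(|\varepsilon|>h)\big).$$
These bounds prove sufficiency. They also show that $(T_n)$ is always uniformly integrable. Thus $T_n\xrightarrow{p}0$ implies $E|T_n|\to0$. Pairwise independence gives $E(T_n\mid\varepsilon_{ni})=W_{ni}(x)\varepsilon_{ni}$, and so
$$\max_i|W_{ni}(x)|\,E|\varepsilon|\le E|T_n|\to0 .\qquad∎$$

## 5. Examples

**Example 5.1 (nearest neighbors).** Let $x_{ni}=i/n$, and let $f$ be continuous on $[0,1]$. Give weight $1/k_n$ to each of the $k_n$ design points nearest to $x$, where $k_n=o(n)$. Then (A1)–(A3) hold.

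As in [15], take centered, pairwise independent, identically distributed errors with $P(|\varepsilon|>y)\asymp y^{-3/2}/\ln y$. The weight condition in [15, Theorem 4.2] requires $k_n\ge cn^{1/3}$. By Theorem 4.7(a), the estimator is consistent exactly when $k_n\to\infty$.

In that case put $\rho_n=k_n^{-1/3}(\ln k_n)^{-2/3}$. Theorem 4.7(b) gives, for each fixed $t>0$ and all large $n$,
$$c\min\{1,t^{-3/2}\}\le P\big(|\hat f_n(x)-E\hat f_n(x)|>t\rho_n\big)\le C\min\{1,t^{-3/2}\},$$
with $c,C$ independent of $t$. So $\rho_n$ is the exact order of the stochastic error, whatever the joint law of the pairwise independent errors.

**Example 5.2 (failure at $p=2$).** Let $X$ be symmetric with $G(x)=\min\{1,x^{-2}\}$, so that $nP(|X|>\sqrt n)=1$. We construct pairwise independent copies of $X$ such that
$$n^{-1/2}(X_1+\dots+X_n)\xrightarrow{p}0.\tag{5.1}$$
For any such copies, the number of $i\le n$ with $|X_i|>\sqrt n$ has mean $1$ and second moment at most $2$. Hence $P(\max_{i\le n}|X_i|>\sqrt n)\ge1/2$, and the maximal weak law fails. Thus Theorem 4.4 and Corollary 4.5 do not extend to $p=2$.

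We use the identity $E(X^2I(a<|X|\le b))=2\ln(b/a)$ for $1\le a<b$.

*Step 1: construction of one block.* Let $k$ be large, and let $A$ be the largest power of $2$ not exceeding $\sqrt k$. Put
$$\nu=2^k,\qquad m=\nu/A^3,\qquad v=\sqrt\nu\,k^{-10},\qquad\gamma=k^{-3}.$$
Divide $\{1,\dots,\nu\}$ into $A$ equal consecutive segments. Divide each segment into $A^2$ consecutive cells of length $m$. Note that $\nu k^{-1/2}\le mk\le8\nu k^{-1/2}$.

Draw the moduli $|X_i|$ independently. Call an entry *small* if $|X_i|\le v$, and *large* otherwise. Give the large entries independent signs, and let $Z_e$ be their sum over segment $e$.

For a cell $Q$, let $\sigma_Q^2$ be the sum of squares of its small entries. Its mean is $2m\ln v=m(k\ln2-20\ln k)$, and its variance is at most $mv^2$. Call $Q$ *regular* if $mk/2\le\sigma_Q^2\le mk$. By Chebyshev's inequality, all cells are regular outside an event of probability at most $CA^3v^2/(mk^2)\le Ck^{-19}$. In a regular cell, $v\le\gamma^3\sigma_Q$.

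Condition on the moduli and on the signs of the large entries, and treat the cells independently. In a regular cell of segment $e$, draw the signs of the small entries from Lemma 3.7 with $z=-Z_e/A^2$. In the other cells use independent signs. Given the moduli, all the signs are pairwise independent. Therefore the $X_i$ are pairwise independent copies of $X$.

*Step 2: partial sums in a block.* The event $\Omega_0=\{\max_i|X_i|\le k\sqrt\nu\}$ has probability at least $1-k^{-2}$. If $Z$ is the sum of the large entries over a fixed subset of a segment, then
$$E(Z^2I(\Omega_0))\le22(\nu/A)\ln k.\tag{5.2}$$

Let $\Omega_1\subset\Omega_0$ be the event on which, in addition, every cell is regular and its small entries sum to within $\sqrt{\gamma mk}$ of their target $-Z_e/A^2$. By Lemma 3.7 and (5.2),
$$P(\Omega_1^c)\le Ck^{-2}+CA^3\Big(\gamma+\frac{\nu\ln k}{A^5mk}\Big)\le Ck^{-1/2}\ln k .$$
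On $\Omega_1$, the errors of all cells total at most $A^3\sqrt{\gamma mk}\le\sqrt\nu\,k^{-1/4}$.

Fix an index $j$ in cell $Q$ of segment $e$. In each earlier segment, the small and large entries cancel up to these errors. So on $\Omega_1$,
$$|X_1+\dots+X_j|\le\sqrt\nu\,k^{-1/4}+|Z_e|+|Z|+|V| .$$
Here $Z$ sums the large entries of segment $e$ up to $j$, and $V$ sums the small entries of $Q$ up to $j$. Pairwise independence gives $EV^2\le mk$. By (5.2) and Chebyshev's inequality,
$$\max_{j\le\nu}P\big(|X_1+\dots+X_j|>4\sqrt\nu\,k^{-1/8}\big)\le Ck^{-1/4}\ln k.\tag{5.3}$$

*Step 3: the whole sequence.* Place independent blocks on the intervals $2^k\le i<2^{k+1}$, using independent variables for small $k$. Let $n$ lie in block $k$, and put $l=\lceil2\log_2k\rceil$.

By (5.3), blocks $k-l,\dots,k$ contribute at most $C\sqrt n\,k^{-1/8}$ to $|X_1+\dots+X_n|$, outside an event of probability at most $Ck^{-1/4}\ln^2k$. At most $n/k^2$ earlier terms remain. Truncating them at $\sqrt n$, we see that their sum exceeds $\epsilon\sqrt n$ in modulus with probability at most
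$$k^{-2}(1+\epsilon^{-2}\ln n)\to0 .$$
This proves (5.1). ∎
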